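# On the Exact Convergence Exponent of Some Projection Methods for Smooth Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Without an error bound, the known convergence rate for the residual of classical projection methods is $o(t^{-1/2})$. We determine how much smoothness alone improves this exponent. Consider a fixed solvable variational inequality with a monotone $C^\infty$ mapping on $\mathbb R^n$ and a polyhedral feasible set. The last iterate of the proximal point method, and of the extragradient method if the mapping is Lipschitz continuous, has residual $O(t^{-p})$ for every $p<11/12$, with a constant depending on the problem. The exponent $11/12$ cannot be raised, even for equations in $\mathbb R^3$. The upper bound also holds for the best iterate of a general class of contraction methods. It fails for arbitrary convex feasible sets: the rate $o(t^{-1/2})$ is sharp for He's method on linear variational inequalities in $\mathbb R^4$.

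**Keywords** Monotone variational inequality · Projection methods · Extragradient method · Last iterate · Convergence rate

**Mathematics Subject Classification** 90C33 · 65K15 · 47H05

## 1 Introduction

Monotone variational inequalities model convex programs, saddle point problems and many equilibrium problems [1]. Standard solvers include the extragradient method [2], Tseng's method [3], and the projection and contraction methods of He [4] and of Solodov and Tseng [5]. They share a contraction property with the proximal point method [6].

Chen, Fu, He and Yuan [7] asked how fast such methods converge when no error bound is available. For two projection methods for linear variational inequalities, they proved an ergodic $O(1/t)$ rate and showed that the smallest residual among the first $t$ iterates is $o(t^{-1/2})$. They proposed the nonlinear case, in particular the methods of [2,3], for further study. Ergodic and best-iterate bounds for nonlinear problems can be found in [8–10]. The rate $O(t^{-1/2})$ was later proved for the last iterate of the extragradient method [11–13]. It is tight in the worst case for this method [11] and for the proximal point method [14], even for linear mappings. The rate $O(1/t)$ is available after changing the method, for example by anchoring [15].

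The lower bounds in [11,14] use a different problem for each $t$, so they do not describe a method running on one problem. The same distinction is made for a recent lower bound for the alternating direction method of multipliers [16, Remark 1]. The fixed slow example of Davis and Yin [17] is infinite-dimensional. For a fixed finite-dimensional problem, faster rates are known under linear or Hölder error bounds [18,19]. Smoothness implies no such bound, as the mapping $u\mapsto\operatorname{sign}(u)\exp(-1/u^2)$ shows; see [20] for further pathologies of smooth convex problems.

We show that smoothness nevertheless raises the exponent from $1/2$ to exactly $11/12$. Let the mapping be monotone and $C^\infty$ on $\mathbb R^n$, let the feasible set be a polyhedron, and let a solution exist. Then every method satisfying the key inequality of [7] has best residual $O(t^{-p})$ for all $p<11/12$ (Theorem 5.1). For the proximal point method, and for the extragradient method with a Lipschitz mapping, this holds for the last iterate (Corollary 5.1). The constants depend on the problem, as they must. For these two methods, no larger exponent is valid for all such problems in $\mathbb R^3$ (Theorem 5.2). Some assumption involving the feasible set is needed, because the rate $o(t^{-1/2})$ of [7] is sharp for a linear mapping and a generic compact convex set in $\mathbb R^4$ (Theorem 5.3).

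Slow convergence is caused by slow rotation, and our main tool is an inequality that limits such rotation for a fixed smooth monotone mapping. It rests on a quantitative form of the classical fact that a vector field with skew-symmetric Jacobian is affine. We use polynomial extrapolation of Landau–Kolmogorov type, in the spirit of the study of convex functions of finite type in [21]. The comparison of iterates with a continuous trajectory is also a classical device; see [22].

The paper proceeds as follows. Section 2 states the model and the methods, and Sect. 3 relates the methods to a flow. Section 4 proves three lemmas and the main inequality. Section 5 contains the upper and lower bounds, and Sect. 6 concludes.

## 2 Model and Projection Methods

Let $\Omega\subset\mathbb R^n$ be closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$. We seek $u^*\in\Omega$ such that
$$\langle u-u^*,F(u^*)\rangle\ge0,\quad\forall u\in\Omega.\tag{1}$$
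The solution set is denoted by $\Omega^*$. Accuracy is measured by the norm of the residual
$$e(u)=u-P_\Omega[u-F(u)].$$
The rates in [7] are stated for the square of this norm. We always assume (A1) below. Assumption (A2) is used only in Sects. 4 and 5.1.

**(A1)** $F$ is monotone and of class $C^\infty$ on $\mathbb R^n$, and $\Omega^*\neq\emptyset$.

**(A2)** Either $\Omega$ is a polyhedron (possibly $\mathbb R^n$), or for some $u^*\in\Omega^*$ the matrix $M=F'(u^*)$ has the property that $\langle Mh,h\rangle=0$ implies $Mh=0$.

We call $\{u^k\}$ a *contraction sequence* if there are points $\tilde u^k\in\Omega$, numbers $\alpha_k\in[\alpha_{\min},\alpha_{\max}]\subset\,]0,\infty[$ and $c_0>0$ such that
$$\|u^{k+1}-u\|^2\le\|u^k-u\|^2+2\alpha_k\langle F(u),u-\tilde u^k\rangle-c_0\|u^k-\tilde u^k\|^2,\quad\forall u\in\Omega.\tag{2}$$
This is the nonlinear form of inequality (14) in [7]. Our two main examples, with $u^0\in\Omega$ and a constant step size $\alpha>0$, are
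$$\text{(Proximal point)}\qquad u^{k+1}=\tilde u^k=P_\Omega[u^k-\alpha F(u^{k+1})],\tag{3}$$
$$\text{(Extragradient)}\qquad \tilde u^k=P_\Omega[u^k-\alpha F(u^k)],\quad u^{k+1}=P_\Omega[u^k-\alpha F(\tilde u^k)].\tag{4}$$
For (4), we assume that $F$ is $L$-Lipschitz continuous and $\alpha L<1$.

The standard one-step estimates (see [1, Chap. 12] and [8]) give (2) with $F(\tilde u^k)$ in place of $F(u)$, with $c_0=1$ for (3) and $c_0=1-\alpha^2L^2$ for (4). Monotonicity then gives (2). The same holds for Tseng's method, whose second step is $u^{k+1}=\tilde u^k-\alpha(F(\tilde u^k)-F(u^k))$.

For $F(u)=Mu+q$, He's method [4] is
$$u^{k+1}=u^k-\alpha_k(I+M^T)e(u^k),\qquad\alpha_k=\frac{\|e(u^k)\|^2}{\|(I+M^T)e(u^k)\|^2}.\tag{5}$$
This is Algorithm-I of [7] with $G=I$ and $\gamma=1$. It satisfies (2) with $\tilde u^k=u^k-e(u^k)$ by [7, Lemma 4.1], since $\|I+M\|^{-2}\le\alpha_k\le1$.

## 3 Preliminaries

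Fix $u^*\in\Omega^*$, chosen as in (A2) when its second alternative is used. Fix $R>0$ and let $\mathbb B=\{z:\|z-u^*\|\le R\}$. Up to the end of Sect. 5.1, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $F,\Omega,u^*,R$, the constants in (2), and the exponents and bounded sets named in the statement at hand.

### 3.1 The Yosida Approximation and Its Flow

Let $N_\Omega$ be the normal cone mapping. The operator $A=F+N_\Omega$ is maximal monotone. Put $B=I-(I+A)^{-1}$ and
$$d(x,y)=\langle F(x)-F(y),x-y\rangle,\qquad D(z,z')=\langle Bz-Bz',z-z'\rangle.$$
We use the following standard facts [23]. Both $B$ and $I-B$ are nonexpansive, the zeros of $B$ form $\Omega^*$, and $Bz\in A(z-Bz)$. Write $y=z-Bz$ and $Bz=F(y)+n$ with $n\in N_\Omega(y)$, and similarly for $z'$. Then
$$D(z,z')=\|Bz-Bz'\|^2+d(y,y')+\langle n-n',y-y'\rangle,\tag{6}$$
and all three terms are nonnegative.

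If $v\in A(y)$, then $y=P_\Omega[y-F(y)+v]$, so $\|e(y)\|\le\|v\|$. As $e$ is Lipschitz continuous on $\mathbb B$, this gives
$$\|e(z)\|\le C\|Bz\|,\quad\forall z\in\mathbb B.\tag{7}$$

A *trajectory* is a solution of $z'(s)=-Bz(s)$, $s\ge0$. Any two trajectories satisfy
$$\frac{\mathrm d}{\mathrm ds}\|z(s)-\bar z(s)\|^2=-2D(z(s),\bar z(s))\le0.\tag{8}$$
Hence $\|z(s)-u^*\|$, $\|z(s+h)-z(s)\|$ and $\|Bz(s)\|$ are nonincreasing in $s$.

### 3.2 Some Inequalities

Let $\{u^k\}$ be a contraction sequence with $u^0\in\mathbb B$, and put $r_k=\|u^k-\tilde u^k\|$. Since $\tilde u^k\in\Omega$, inequality (2) remains true when $F(u)$ is replaced by any $v\in A(u)$.

Taking $u=\tilde u^k$ gives
$$\|u^{k+1}-\tilde u^k\|\le r_k,\qquad\|u^{k+1}-u^k\|\le2r_k.\tag{9}$$
Taking $v=Bu^k$ and $u=u^k-v$ gives $-4r_k\|v\|\le2\alpha_k(r_k\|v\|-\|v\|^2)$, and hence
$$\|Bu^k\|\le(1+2/\alpha_{\min})\,r_k.\tag{10}$$
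Taking $u\in\Omega^*$ and $v=0$ shows that the distance to each solution is nonincreasing and that $\sum r_k^2<\infty$. Thus $u^k\in\mathbb B$ for all $k$, and by (10) the sequence converges to a solution.

**Lemma 3.1** *Let $z$ be the trajectory with $z(0)=u^l$, and let $s_k=\sum_{i=l}^{k-1}\alpha_i$. Then*
$$\sum_{k\ge l}r_k^2\le C\sum_{k\ge l}\|Bz(s_k)\|^2.$$

*Proof* Put $z_k=z(s_k)$ and $b_k=\|Bz_k\|$. For $s\in[s_k,s_{k+1}]$, let $v=Bz(s)$ and $y=z(s)-v$. Then $v\in A(y)$, $\|v\|\le b_k$ and $\|y-z_k\|\le Cb_k$. Applying (2) to $(y,v)$ and using (9), we get
$$\begin{aligned}\|u^{k+1}-z_k\|^2-\|u^k-z_k\|^2&=\|u^{k+1}-y\|^2-\|u^k-y\|^2+2\langle u^{k+1}-u^k,y-z_k\rangle\\&\le2\alpha_k\langle v,z_k-u^{k+1}\rangle-c_0r_k^2+Cb_k(r_k+b_k).\end{aligned}$$
The mean of $\alpha_kv$ over $s\in[s_k,s_{k+1}]$ is $z_k-z_{k+1}$, whose norm is at most $Cb_k$. Averaging, completing the square and using Young's inequality, we obtain
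$$\|u^{k+1}-z_{k+1}\|^2\le\|u^k-z_k\|^2-\tfrac12c_0r_k^2+Cb_k^2.$$
Summation over $k\ge l$ proves the assertion. □

## 4 Three Lemmas and the Main Inequality

The first lemma shows that if $d$ is small from one vertex of a simplex to the others, then the Jacobian, tested on the edges, is almost constant on the whole simplex.

**Lemma 4.1** *Let $K\subset\mathbb R^n$ be bounded and $\eta\in\,]0,1[$. Let $x_0,\dots,x_3\in K$ and $P>0$ satisfy $d(x_0,x_i)\le P$ for $i=1,2,3$. Then, for all $i,j$ and all $z,z'\in\operatorname{conv}\{x_0,\dots,x_3\}$,*
$$\big|\langle(F'(z)-F'(z'))(x_i-x_0),x_j-x_0\rangle\big|\le CP^{1-\eta}.$$

*Proof* We may assume $P\le1$. Fix an integer $m\ge4/\eta$ and put $w=P^{1/m}/m$.

We first bound $d(x_i,x_j)$. For $h=x_i-x_0$, the function $g(\tau)=\langle F(x_0+\tau h)-F(x_0),h\rangle$ is nondecreasing, so it maps $[0,1]$ into $[0,P]$. Its $m$th difference at the nodes $-w,0,w,\dots,(m-1)w$ is $O(w^m)$. Hence $|g(-w)|\le CP$, and the point $x_i'=x_0-wh$ satisfies $d(x_0,x_i')\le CP$.

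Let $X_1,X_2,X_3$ be independent random points, where $X_i=x_i$ with probability $w/(1+w)$ and $X_i=x_i'$ otherwise. Each has mean $x_0$. For $i\ne j$, the cross terms therefore vanish, and
$$\mathbb E\,d(X_i,X_j)=\mathbb E\,d(X_i,x_0)+\mathbb E\,d(X_j,x_0)\le CP.$$
Since $d\ge0$, we obtain $d(x_i,x_j)\le CP/w^2$.

Next let $\Delta$ be the simplex of probability vectors $\theta=(\theta_0,\dots,\theta_3)$. Put $z(\theta)=\sum_i\theta_ix_i$ and $g_i(\theta)=d(x_i,z(\theta))\ge0$. Then
$$\sum_i\theta_ig_i(\theta)=\sum_i\theta_i\langle F(x_i),x_i-z(\theta)\rangle=\frac12\sum_{i,j}\theta_i\theta_j\,d(x_i,x_j)\le\frac{CP}{w^2}.\tag{11}$$
Fix $\theta\in\Delta$, and let $\Delta'$ consist of the $\zeta\in\Delta$ with all $\zeta_i\ge1/8$. For $\zeta\in\Delta'$, all coordinates of $\theta+w(\zeta-\theta)$ are at least $w/8$. By (11), $g_i\le CP/w^3$ at this point.

Evaluate the Taylor polynomial of degree $m-1$ of $g_i$ at $\theta$ at the same point. The result is a polynomial in $\zeta$, bounded on $\Delta'$ by $CP/w^3+Cw^m\le CP/w^3$. All norms on the polynomials of degree less than $m$ on the affine hull of $\Delta$ are equivalent. Thus the gradient of this polynomial along $\Delta$ is bounded by $CP/w^3$ on all of $\Delta$. At $\zeta=\theta$ it equals $w\nabla g_i(\theta)$, so
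$$\|\nabla g_i(\theta)\|\le CP/w^4\le CP^{1-\eta},\quad\forall\theta\in\Delta.$$

Finally, $g_j(\theta)-g_0(\theta)+\langle F(z(\theta)),x_j-x_0\rangle$ is an affine function of $\theta$. Differentiate it along the edge of $\Delta$ from vertex $0$ to vertex $i$. This shows that $\langle F'(z(\theta))(x_i-x_0),x_j-x_0\rangle$ differs from a constant by at most $CP^{1-\eta}$. □

The second lemma shows how far a short segment with small $d$ can be stretched. It is the source of the number $11/12$.

**Lemma 4.2** *Let $x\in\mathbb B$, $\delta\in\,]0,1[$, $\rho\in\,]0,2R]$ and $\|h\|\le\rho$. If $d(x,x+h)\le\delta\rho^2$, then*
$$d(x,x+\lambda h)\le C\delta,\qquad\text{where }\lambda=\max\{1,(\delta^{1/12}/\rho)^{1/2}\}.\tag{12}$$

*Proof* The case $\lambda=1$ is clear. Otherwise $\rho=\delta^s$ with $s>1/12$, and
$$\lambda=\delta^{1/24-s/2},\qquad\lambda\rho=\delta^{1/24+s/2}\le1.$$
By monotonicity, $g(\tau)=d(x,x+\tau h)$ is nonnegative on $\mathbb R$ and at most $\delta\rho^2$ on $[0,1]$.

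Let $m\in\{4,6,8,10\}$. For $|\tau|\le\lambda$, the Taylor polynomial of degree $m+1$ of $g$ at $0$ differs from $g$ by at most $C(|\tau|\rho)^{m+2}$. The polynomial is thus bounded by $C(\delta\rho^2+\rho^{m+2})$ on $[0,1]$, and so are its coefficients. Its odd terms cancel in $g(\lambda)+g(-\lambda)$. Since $m$ is even,
$$g(\lambda)\le g(\lambda)+g(-\lambda)\le C\big(\delta\rho^2\lambda^m+(\lambda\rho)^{m+2}\big).$$
It remains to choose $m$ such that
$$2s+m\Big(\frac1{24}-\frac s2\Big)\ge0\qquad\text{and}\qquad(m+2)\Big(\frac1{24}+\frac s2\Big)\ge1.$$
For $m=4,6,8,10$, these conditions hold, respectively, for $s$ in
$$[1/4,\infty[,\qquad[1/6,1/4],\qquad[7/60,1/6],\qquad[1/12,5/36].$$
These intervals cover $[1/12,\infty[$. □

The third lemma concerns the linear variational inequality with the positive semi-definite matrix $M=F'(u^*)$.

**Lemma 4.3** *Assume (A2). Let $y_i\in\Omega$ and $n_i\in N_\Omega(y_i)$ for $i=0,1,2$. Put $h_i=y_i-y_0$ and $w_i=Mh_i+n_i-n_0$, and define $\sigma\ge0$ by*
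$$\sigma^2=\sum_{i=1}^2\big(\|w_i\|^2+\langle w_i,h_i\rangle\big)+\sum_{i<j}\langle n_i-n_j,y_i-y_j\rangle.$$
*Then $|\langle w_1,h_2\rangle|\le C\sigma^2$.*

*Proof* All terms in $\sigma^2$ are nonnegative. First let $\Omega$ be given by finitely many inequalities $\langle a_l,u\rangle\le b_l$. Put $s_{il}=b_l-\langle a_l,y_i\rangle\ge0$, and write $n_i=\sum_l\mu_{il}a_l$ with $\mu_{il}\ge0$ and $\mu_{il}s_{il}=0$. Then
$$\langle n_i-n_j,y_i-y_j\rangle=\sum_l(\mu_{il}s_{jl}+\mu_{jl}s_{il}).$$
Hence $\bar\mu_l=\max_i\mu_{il}$ and $\bar s_l=\max_is_{il}$ satisfy $\bar\mu_l\bar s_l\le\sigma^2$. Let $\mathcal I=\{l:\bar s_l\le\sigma\}$, so that $\bar\mu_l\le\sigma$ for $l\notin\mathcal I$.

Let $E$ be the matrix with rows $a_l^T$, $l\in\mathcal I$, and put
$$H=\begin{pmatrix}M&E^T\\-E&0\end{pmatrix},\qquad\zeta_i=\big(h_i,(\mu_{il}-\mu_{0l})_{l\in\mathcal I}\big).$$
The vector
$$H\zeta_i=\Big(w_i-\sum_{l\notin\mathcal I}(\mu_{il}-\mu_{0l})a_l,\;-Eh_i\Big)$$
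has norm at most $C\sigma$. As $H$ is positive semi-definite, $\ker H=\ker H^T$. Thus $\langle H\zeta_1,\zeta_2\rangle$ depends only on the component of $\zeta_2$ orthogonal to $\ker H$, and
$$|\langle H\zeta_1,\zeta_2\rangle|\le C\|H\zeta_1\|\,\|H\zeta_2\|\le C\sigma^2.$$
The constant is uniform because there are finitely many sets $\mathcal I$. Moreover,
$$\langle w_1,h_2\rangle-\langle H\zeta_1,\zeta_2\rangle=\sum_{l\notin\mathcal I}(\mu_{1l}-\mu_{0l})\langle a_l,h_2\rangle+\sum_{l\in\mathcal I}(\mu_{2l}-\mu_{0l})\langle a_l,h_1\rangle.$$
Each summand is at most $\bar\mu_l\bar s_l\le\sigma^2$ in absolute value. This proves the polyhedral case.

Under the second alternative of (A2), both $M$ and $M^T$ vanish on $\ker(M+M^T)$. Hence
$$|\langle Mh_1,h_2\rangle|\le C(\langle Mh_1,h_1\rangle+\langle Mh_2,h_2\rangle)\le C\sigma^2.$$
Also,
$$\langle n_1-n_0,h_2\rangle=\langle n_1,y_1-y_0\rangle-\langle n_1,y_1-y_2\rangle+\langle n_0,y_0-y_2\rangle,$$
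and each of the three inner products on the right lies in $[0,\sigma^2]$. □

We now combine the three lemmas.

**Proposition 4.1** *Assume (A1) and (A2), and let $0<p<11/12$. Let $z_0,z_1,z_2\in\mathbb B$ and $\rho\in\,]0,2R]$ satisfy $\|z_i-z_0\|\le\rho$. Then*
$$|\langle Bz_1-Bz_0,z_2-z_0\rangle|\le C\rho\Big(D(z_0,u^*)+\rho^{-2}\sum_{i<j}D(z_i,z_j)\Big)^p.\tag{13}$$

*Proof* Let $\delta>0$ be any upper bound for the expression in parentheses. It suffices to bound the left-hand side by $C\rho\delta^p$. This is trivial if $\delta\ge1$, so let $\delta<1$.

Put $v_i=Bz_i$, $y_i=z_i-v_i$, $n_i=v_i-F(y_i)$ and $h_i=y_i-y_0$. Then $y_i\in\mathbb B$ and $\|h_i\|\le\rho$. By (6), we have $d(y_0,u^*)\le\delta$ and
$$\|v_i-v_j\|^2+d(y_i,y_j)+\langle n_i-n_j,y_i-y_j\rangle\le\delta\rho^2\le C\rho\delta^p.\tag{14}$$
With $\lambda$ as in (12), Lemma 4.2 gives $d(y_0,y_0+\lambda h_i)\le C\delta$. Note that $\lambda\rho\le\max\{1,2R\}$.

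Let $h'$ be either $\lambda h_j$ or any vector of norm $\sqrt\delta$. In both cases $d(y_0,y_0+h')\le C\delta$. Apply Lemma 4.1, with $2\eta=11/12-p$, to the points
$$y_0,\qquad y_0+\lambda h_i,\qquad y_0+h',\qquad u^*.$$
It gives
$$\lambda\,|\langle(F'(y_0+\tau h_i)-M)h_i,h'\rangle|\le C\delta^{1-\eta},\quad\forall\tau\in[0,1].$$
Integrate over $\tau$, and let $\epsilon_i=F(y_i)-F(y_0)-Mh_i$. The two choices of $h'$ yield
$$|\langle\epsilon_i,h_j\rangle|+\|\epsilon_i\|^2\le C\delta^{1-2\eta}\lambda^{-2}\le C\rho\delta^p,\qquad i,j\in\{1,2\}.\tag{15}$$

The vectors in Lemma 4.3 are $w_i=v_i-v_0-\epsilon_i$. By (14) and (15), $\sigma^2\le C\rho\delta^p$. Finally,
$$\langle v_1-v_0,z_2-z_0\rangle=\langle w_1,h_2\rangle+\langle\epsilon_1,h_2\rangle+\langle v_1-v_0,v_2-v_0\rangle.$$
The three terms are bounded by $C\rho\delta^p$ in absolute value by Lemma 4.3, (15) and (14), respectively. □

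## 5 Estimates on the Convergence Rate

### 5.1 Upper Bounds

We first estimate the speed of a trajectory. Inequality (13) shows that its mean velocity changes little when the averaging interval is doubled. Over a long interval the mean velocity is small, because the trajectory is bounded.

**Proposition 5.1** *Assume (A1) and (A2), and let $0<p<11/12$. Every trajectory starting in $\mathbb B$ satisfies $\|Bz(s)\|\le Cs^{-p}$ for all $s>0$.*

*Proof* Put $v(s)=Bz(s)$ and $\varepsilon=\|v(0)\|$. We may assume $\varepsilon>0$. Fix $p'\in\,]p,11/12[$, and let $T=2^m$ with $m\ge1$. Define
$$a_h(s)=\frac1h\int_{s-h}^sv(\tau)\,\mathrm d\tau=\frac{z(s-h)-z(s)}h,\qquad b_h(s)=a_h(s)-a_h(s-h).$$
Let $s\in[T,2T]$ and $h\in\{1,2,4,\dots,T/2\}$. By (8), $\|a_h(s)\|\le\|a_h(s-h)\|$. The mean of these two vectors is $a_{2h}(s)$, so the parallelogram law gives
$$\|a_h(s)\|^2\le\|a_{2h}(s)\|^2+\tfrac14\|b_h(s)\|^2.$$

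We have $\|a_T(s)\|\le\min\{\varepsilon,2R/T\}$. Since $B$ is nonexpansive and $\|v\|$ is nonincreasing, $\|a_1(s)-v(s-1)\|\le\frac12\|v(s-1)\|$. Hence $\|a_1(s)\|\ge\frac12\|v(2T)\|$. Summing over $h$, we get
$$\|v(2T)\|^2\le\frac{8R\varepsilon}T+\sum_h\|b_h(s)\|^2.\tag{16}$$

Put $\bar s=s-h$. The two expressions for $a_h$ give
$$\|b_h(s)\|^2=-\frac1{h^2}\int_0^h\big\langle v(\bar s+\tau)-v(\bar s-\tau),\,z(\bar s+h)+z(\bar s-h)-2z(\bar s)\big\rangle\,\mathrm d\tau.$$
The integrand is a signed sum of four terms of the form in (13), with
$$z_0=z(\bar s),\qquad z_1=z(\bar s\pm\tau),\qquad z_2=z(\bar s\pm h).$$
The mutual distances of these points are at most $\rho=\min\{2\varepsilon h,2R\}$.

Fix $h$, $\tau$ and the signs, and average over $s\in[T,2T]$. By (8), the mean of each $D(z_i,z_j)$ is at most $\rho^2/(2T)$, and the mean of $D(z_0,u^*)$ is at most $R^2/(2T)$. Inequality (13) with exponent $p'$ and Jensen's inequality therefore yield
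$$\frac1T\int_T^{2T}\|b_h(s)\|^2\,\mathrm ds\le\frac{C\rho}h\,T^{-p'}\le C\varepsilon T^{-p'}.$$
There are $m=\log_2T$ values of $h$. Averaging (16), we conclude that
$$\|v(2T)\|^2\le C\|v(0)\|\,T^{-p}.$$

Applied to the trajectory starting at $z(2T)\in\mathbb B$, this reads $\|v(4T)\|^2\le C\|v(2T)\|T^{-p}$. Thus the numbers $\xi_m=2^{mp}\|v(2^m)\|$ satisfy $\xi_{m+1}^2\le C\xi_m$ for $m\ge2$, and $\xi_2\le4R$. They are therefore bounded by $\max\{4R,C\}$. As $\|v\|$ is nonincreasing and at most $R$, the assertion follows. □

**Theorem 5.1** *Assume (A1) and (A2), and let $1/2<p<11/12$. Every contraction sequence with $u^0\in\mathbb B$ satisfies, for all $t\ge1$,*
$$\sum_{k\ge t}\|u^k-\tilde u^k\|^2\le Ct^{1-2p}\qquad\text{and}\qquad\min_{t\le k<2t}\|e(u^k)\|\le Ct^{-p}.\tag{17}$$

*Proof* Let $S_l=\sum_{k\ge l}r_k^2$ and $\varepsilon=\|Bu^l\|\le R$. By Lemma 3.1, Proposition 5.1 and (10),
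$$S_l\le C\varepsilon^2+C\sum_{i\ge1}\min\{\varepsilon^2,i^{-2p}\}\le C\varepsilon^{2-1/p}\le Cr_l^{2-1/p}.$$
With $\kappa=1/(2p-1)$, this means that
$$S_l-S_{l+1}=r_l^2\ge cS_l^{1+\kappa}.$$
As long as $S_{l+1}>0$, convexity of $S\mapsto S^{-\kappa}$ gives $S_{l+1}^{-\kappa}-S_l^{-\kappa}\ge c\kappa$. Hence $S_t\le Ct^{1-2p}$. The second estimate follows, since $\|e(u^k)\|\le Cr_k$ by (7) and (10). □

**Corollary 5.1** *Assume (A1) and (A2), and let $0<p<11/12$. Let $\{u^k\}$ be generated from $u^0\in\Omega\cap\mathbb B$ by (3), or by (4) with $F$ $L$-Lipschitz continuous and $\alpha L<1$. Then*
$$\|e(u^t)\|\le\operatorname{dist}\big(0,F(u^t)+N_\Omega(u^t)\big)\le Ct^{-p},\quad\forall t\ge1.$$

*Proof* We may assume $p>1/2$. Put $\tau_k=\operatorname{dist}(0,A(u^k))$. For both methods,
$$\alpha^{-1}(u^k-u^{k+1})+F(u^{k+1})-F(\tilde u^k)\in A(u^{k+1}).$$
Thus $\tau_{k+1}\le Cr_k$ by (9).

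The sequence $\{\tau_k\}$ is nonincreasing. For (3), monotonicity of $A$ gives $\alpha^{-1}\|u^k-u^{k+1}\|\le\|v\|$ for every $v\in A(u^k)$, which implies this. For (4), it is a theorem of Cai, Oikonomou and Zheng [13], valid for every closed convex $\Omega$, every monotone $L$-Lipschitz $F$ and every $\alpha\in\,]0,1/L[$.

Hence $t\tau_{2t}^2\le C\sum_{k\ge t}r_k^2$, and (17) completes the proof. □

In terms of iteration complexity, a residual of at most $\epsilon$ is reached within $O(\epsilon^{-12/11-\eta})$ iterations for every $\eta>0$, in place of $o(\epsilon^{-2})$. For each fixed $p$, the proof uses only finitely many derivatives of $F$.

### 5.2 A Lower Bound for Smooth Mappings

In this subsection $\Omega=\mathbb R^3$. Then $e=F$, and (4) coincides with Tseng's method.

**Theorem 5.2** *Let $\alpha,L>0$ with $\alpha L<1$, and let $\beta_t>0$ tend to zero. For each of the methods (3) and (4), there are a monotone, $L$-Lipschitz, $C^\infty$ mapping $F:\mathbb R^3\to\mathbb R^3$ with a zero and a point $u^0$ such that*
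$$\min_{0\le k\le t}\|F(u^k)\|>\beta_t\,t^{-11/12}\tag{18}$$
*for infinitely many $t$.*

*Proof* By rescaling $F$ and decreasing $L$, we may assume that $\alpha=1$ and $L\le1/2$. Write $u=(x,y)\in\mathbb C\times\mathbb R$ and $h=(\xi,\upsilon)$. We start from a degenerate convex potential and add slow rotations in the $x$-plane, one at a time.

*Step 1. The initial mapping.* Let $f(u)=(1+y^2)|x|^6$. For $|y|\le1/2$,
$$\begin{aligned}\langle\nabla^2f(u)h,h\rangle&\ge6|x|^4|\xi|^2+24|x|^2\langle x,\xi\rangle^2+24y|x|^4\langle x,\xi\rangle\upsilon+2|x|^6\upsilon^2\\&\ge6|x|^4|\xi|^2+\tfrac12|x|^6\upsilon^2.\end{aligned}\tag{19}$$
Let $\chi$ be a smooth function equal to $1$ for $\|u\|\le1/4$ and to $0$ for $\|u\|\ge1/2$. Let $\Phi$ be a smooth radial convex function with bounded Hessian, which vanishes for $\|u\|\le1/8$ and has positive definite Hessian elsewhere. Put
$$F_0=\kappa(\chi\nabla f+K\nabla\Phi).$$
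Choose $K$ so large that $\langle F_0'(u)h,h\rangle\ge\kappa\|h\|^2$ on the shell $1/4\le\|u\|\le1/2$. Then choose $\kappa\in\,]0,1]$ so small that $F_0$ is $(L/2)$-Lipschitz. By (19), $F_0$ is monotone.

*Step 2. One perturbation.* Given $\ell\in\mathbb R$ and $w>0$, let $\Lambda=[\ell-3w,\ell-2w]$. Choose smooth functions $b,\theta,\psi$ on $\mathbb R$ as follows:

- $b$ is nondecreasing, vanishes exactly on $]-\infty,\ell-4w]$, and satisfies $b'\ge1$ on $\Lambda$;
- $\theta=0$ to the left of $\Lambda$ and $\theta=1$ to the right of $\Lambda$;
- $0\le\psi\le1$, $\psi$ is supported in $\Lambda$, and $\psi=1$ on the support of $\theta'$.

For $\nu,\sigma>0$, define
$$H_\sigma(u)=\nu\sigma^2\Big(\nabla\big[\tfrac12\psi(y)^2|x|^2\big]+(\mathrm i\,\theta(y)x,0)\Big)+\sigma^3(0,b(y)).$$
If $y\notin\Lambda$, then $\langle H_\sigma'(u)h,h\rangle=\sigma^3b'(y)\upsilon^2\ge0$. If $y\in\Lambda$, then
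$$\langle H_\sigma'(u)h,h\rangle\ge\nu\sigma^2\psi^2|\xi|^2+\sigma^3\upsilon^2-C_1\nu\sigma^2\big(\psi|x||\xi||\upsilon|+|x|^2\upsilon^2\big),$$
where $C_1$ depends only on $\theta$ and $\psi$.

Add $\kappa$ times (19), take $C_1\nu\le\kappa/2$, and use
$$\sigma^2|x|^2\le\sigma^3+|x|^6,\qquad6\kappa|x|^4+\nu\sigma^2\psi^2\ge2\sqrt{6\kappa\nu}\,\sigma\psi^2|x|^2.$$
With $X=\psi|x||\xi|$ and $Y=\sigma|\upsilon|$, we obtain, for $y\in\Lambda$ with $|y|\le1/2$,
$$\langle(\kappa\nabla^2f(u)+H_\sigma'(u))h,h\rangle\ge\sigma\Big(2\sqrt{6\kappa\nu}\,X^2+\tfrac12Y^2-C_1\nu XY\Big).\tag{20}$$
Fix $\nu$ so small that also $C_1^2\nu^2\le4\sqrt{6\kappa\nu}$. Then (20) is nonnegative for every $\sigma>0$.

*Step 3. The induction.* Let $u^0=(1/100,0)$ and $w_j=10^{-2-j}$. We construct
$$F_j=F_{j-1}+\chi H_j,\qquad j\ge1,$$
where $H_j$ is the mapping of Step 2 with parameters $\ell_j,w_j,\nu_j,\sigma_j$. The level $\ell_j$ is defined by requiring that the iterates for $F_{j-1}$ converge to $(0,\ell_j)$. For $F_0$ the coordinate $y$ stays zero, so $\ell_1=0$. We will verify that
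$$\ell_j-9w_j\le\ell_{j+1}\le\ell_j-4w_j.\tag{21}$$
In particular, the intervals $\Lambda_j$ are disjoint.

We always take $\sigma_j$ so small that $\chi H_j$ and its derivatives up to order $j$ are bounded by $2^{-j}\min\{\kappa,L/2\}$. Then $F_j$ is $L$-Lipschitz. Its Jacobian is positive semi-definite for $\|u\|\le1/4$ by Step 2, on the shell by the choice of $K$, and outside the shell by convexity of $\Phi$. Hence $F_j$ is monotone.

By (21) for the earlier indices, $\ell_j-4w_j>-1/100$, so $(0,-1/100)$ is a zero of $F_j$. The distance of the iterates to this zero is nonincreasing, and $\|\tilde u^k-u^k\|\le\|F_j(u^k)\|$ for both methods. Hence all $u^k$ and $\tilde u^k$ lie in the ball $\|u\|<1/8$. In this ball, the first component of $F_j$ is $\mu(u)x$, where
$$\mu(u)=6\kappa(1+y^2)|x|^4+\sum_{l\le j}\nu_l\sigma_l^2\big(\psi_l(y)^2+\mathrm i\,\theta_l(y)\big).$$
The Lipschitz bound gives $|\mu|\le1/2$. The zeros of $F_j$ in the ball are its points $(0,y)$ with $y\le\ell_j-4w_j$.

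The methods (3) and (4) give, respectively,
$$x^{k+1}=\frac{x^k}{1+\mu(\tilde u^k)}\qquad\text{and}\qquad x^{k+1}=\big(1-\mu(\tilde u^k)+\mu(u^k)\mu(\tilde u^k)\big)x^k.\tag{22}$$
In both cases $|x^{k+1}|\ge|x^k|/4>0$ and $|\tilde x^k|\le\frac32|x^k|$.

*Step 4. The choice of $\sigma=\sigma_j$.* Constants in this step may depend on $j$, but not on $\sigma$. Put $\bar u=(0,\ell_j)$. Choose $m\ge j$ such that the $m$th iterate for $F_{j-1}$ is at distance less than $w_j/4$ from $\bar u$. By continuity, the same holds for $F_j$ if $\sigma$ is small. From now on, $u^k$ denotes the iterates for $F_j$.

The point $u^m$ is within $5w_j$ of the zero $(0,\ell_j-4w_j)$. The limit of the iterates is a zero with the same property. This proves (21).

Since $F_{j-1}(\bar u)=0$, we have $\|F_j(\bar u)\|\le C\sigma^3$. Inequality (2) with $u=\bar u$ gives
$$\|u^{k+1}-\bar u\|^2\le\|u^k-\bar u\|^2+C\sigma^3.$$
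Let $N=\lfloor c\sigma^{-3}\rfloor$ with $c$ small enough. For small $\sigma$ and $m\le k\le m+N$, we then have $\|u^k-\bar u\|\le w_j/2$ and $\|\tilde u^k-\bar u\|\le w_j$.

For $|y-\ell_j|\le w_j$, all $\psi_l$ vanish, $\theta_j=1$, and $\theta_l=0$ for $l<j$. There,
$$\mu(u)=6\kappa(1+y^2)|x|^4+\mathrm i\,\nu_j\sigma^2.$$
Thus (22) gives $|x^{k+1}|\ge(1-C|x^k|^4-C\sigma^4)|x^k|$. Together with $|x^{k+1}|\ge|x^k|/4$, this implies
$$|x^{k+1}|^{-4}\le(1+C\sigma^4)|x^k|^{-4}+C.$$
Since $N\sigma^4=O(\sigma)$ and $|x^m|\ge4^{-m}/100$, we get $|x^k|^{-4}\le C\sigma^{-3}$. Therefore
$$\|F_j(u^k)\|\ge\nu_j\sigma^2|x^k|\ge c\,\sigma^{11/4},\qquad m\le k\le m+N.$$

For $k\le m$, we have $\|F_j(u^k)\|\ge6\kappa|x^k|^5\ge c$. The index $t_j=m+N$ is of order $\sigma^{-3}$, so
$$\min_{k\le t_j}\|F_j(u^k)\|\ge c\,t_j^{-11/12}.$$
Choose $\sigma$ so small that $\beta_{t_j}<c$. Then $F_j$ satisfies (18) at $t=t_j$.

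*Step 5. The limit.* Inequality (18) at $t=t_j$ is strict and involves finitely many iterates. It therefore persists for all monotone $L$-Lipschitz mappings within some uniform distance $\eta_j>0$ of $F_j$. When choosing $\sigma_l$, we also require $\sup\|\chi H_l\|\le2^{-l}\min_{j<l}\eta_j$. Then $F_j$ converges with all derivatives to a monotone, $L$-Lipschitz, $C^\infty$ mapping $F$. This mapping vanishes at $(0,-1/100)$ and satisfies (18) at every $t_j$. □

Corollary 5.1 and Theorem 5.2 determine the exponent. In each dimension $n\ge3$, and for each of the methods (3) and (4), the supremum of all $p$ such that $\|e(u^t)\|=O(t^{-p})$ on every solvable problem with a monotone Lipschitz $C^\infty$ mapping on $\mathbb R^n$ and a polyhedral feasible set equals $11/12$.

### 5.3 A Lower Bound for General Feasible Sets

We finally show that (A2) cannot be dropped from Theorem 5.1, even for linear mappings. The same example shows that Corollary 5.1 of [7] is sharp in a fixed dimension.

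Let $M\in\mathbb R^{4\times4}$ satisfy $M^T=-M$ and $M^2=-I$. Let $F(u)=Mu+q$ with $\|q\|=4$, and let $u^0=0$. Denote by $\mathcal K$ the complete metric space of nonempty compact convex subsets of the closed unit ball, with the Hausdorff distance.

**Theorem 5.3** *Let $\beta_t>0$ tend to zero. For all $\Omega$ in a dense $G_\delta$ subset of $\mathcal K$, the method (5) satisfies*
$$\min_{0\le k\le t}\|e(u^k)\|>\beta_t\,t^{-1/2}$$
*for infinitely many $t$.*

*Proof* Here $\alpha_k=1/2$, and (5) iterates the mapping
$$T(u)=(I+M)^{-1}\big(Mu+P_\Omega[(I-M)u-q]\big).$$
We have
$$2T(u)-u=(I+M)^{-1}\big((2P_\Omega-I)[(I-M)u-q]-q\big),$$
and the matrices $(I\pm M)/\sqrt2$ are orthogonal. Hence $T$ is nonexpansive, and $\|e(u^k)\|=\sqrt2\,\|u^{k+1}-u^k\|$ is nonincreasing.

Let $\mathcal U_N$ consist of all $\Omega\in\mathcal K$ with $\sqrt t\,\|e(u^t)\|>\beta_t$ for some $t\ge N$. This set is open, since each iterate depends continuously on $\Omega$. By Baire's theorem, it suffices to approximate any $\Omega_0\in\mathcal K$ by members of $\mathcal U_N$. We may assume that $\Omega_0$ lies in the open unit ball.

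*Step 1. A flat face containing the solutions.* Let $a_0$ be a solution for $\Omega_0$, and let $g_0=F(a_0)$, so that $\|g_0\|\ge3$. For small $s>0$, put $a=a_0-sg_0$ and $g=F(a)$. Then
$$\langle g,y-a\rangle\ge s\|g_0\|(\|g_0\|-2)>0,\quad\forall y\in\Omega_0.$$
Choose $r>0$ so small that
$$\langle g',y-a'\rangle>0\quad\text{whenever } y\in\Omega_0,\ \|g'-g\|\le4r,\ \|a'-a\|\le4r.\tag{23}$$

Let $V$ be the plane spanned by $Mg$ and a nonzero vector orthogonal to $g$ and $Mg$. Then $g\perp V$ and $MV=V^\perp$. Let $\Delta$ be the disc of radius $3r$ about $a$ in $a+V$, and let $\Omega_1=\operatorname{conv}(\Omega_0\cup\Delta)$.

A solution $u$ for $\Omega_1$ satisfies $\langle g,a-u\rangle=\langle F(u),a-u\rangle\ge0$, so it lies in $\Delta$. The iterates for $\Omega_1$ thus converge to some $\bar u\in\Delta$. Fix $m$ with $\|u^m-\bar u\|<r/20$. Choose $a_1\in\Delta$ with $\|a_1-a\|\le2r$ and $\|a_1-\bar u\|=r$. The vector $g_1=F(a_1)$ is orthogonal to $V$.

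*Step 2. Tilting the face.* Let $Q$ be a rotation close to $I$ that fixes $g_1$ and satisfies $Mg_1\notin V':=QV$. Then $MV'\ne V'^\perp$, so the skew form $\langle M\cdot,\cdot\rangle$ is nondegenerate on the plane $V'$. Put
$$\Delta'=a_1+Q(\Delta-a_1),\qquad\Omega'=\operatorname{conv}(\Omega_0\cup\Delta'),$$
and let $\Pi$ be the orthogonal projection onto $V'$.

Suppose that $\|h\|\le r$ and $\|\Pi(I-M)h\|\le r$. Let $u=a_1+h$ and $a'=a_1+\Pi(I-M)h\in\Delta'$. The vector
$$g'=a'-(u-F(u))=g_1-(I-\Pi)(I-M)h$$
is orthogonal to $V'$, and (23) applies to $g'$ and $a'$. Hence $a'=P_{\Omega'}[u-F(u)]$. For such $h$ and the feasible set $\Omega'$, this gives
$$T(a_1+h)=a_1+\tfrac12(I+U)h,\qquad U=(I+M)^{-1}(2\Pi-I)(I-M).\tag{24}$$

The matrix $U$ is orthogonal, and its fixed vectors are the $h\in V'$ with $\Pi Mh=0$. For $Q=I$ they form the plane $V$, whereas for our $Q$ only $h=0$ is fixed. Thus, as $Q\to I$, the matrix $U$ has an invariant plane $W\to V$ on which it is a rotation by an angle $\varphi>0$ with $\varphi\to0$.

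*Step 3. Slow rotation.* Choose $h_0\in W$ with $h_0\to\frac9{10}(\bar u-a_1)$, and let $h_k=2^{-k}(I+U)^kh_0$. Each step rotates $h_k$ by $\varphi/2$ and multiplies its norm by $\cos(\varphi/2)$. The norm of $\Pi(I-M)$ on $W$ tends to $1$. Hence (24) applies to all $h_k$ when $Q$ is close to $I$, and $\{a_1+h_k\}$ is an orbit of $T$.

By continuity and nonexpansiveness, the iterates for $\Omega'$ satisfy
$$\|u^{m+k}-a_1-h_k\|\le r/5,\quad\forall k\ge0.$$
Take $k=\lceil\varphi^{-2}\rceil$, $l=\lceil2\pi/\varphi\rceil$ and $t=m+k$. Then
$$\|h_{k+l}-h_k\|\to\tfrac95\exp(-1/8)\,r>\tfrac32r.$$
So $\|u^{t+l}-u^t\|\ge r$ for $Q$ close to $I$. Since the step lengths are nonincreasing,
$$\sqrt t\,\|e(u^t)\|\ge r\sqrt k/l\ge r/7.$$
As $Q\to I$, we have $t\to\infty$, and so eventually $\Omega'\in\mathcal U_N$. Since $s$ and $r$ can be arbitrarily small, $\mathcal U_N$ is dense. □

## 6 Conclusions

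For a fixed solvable variational inequality with a monotone Lipschitz $C^\infty$ mapping on $\mathbb R^n$ and a polyhedral feasible set, the last iterates of the extragradient and proximal point methods have residual $O(t^{-p})$ for every $p<11/12$. No larger exponent holds in general when $n\ge3$. The proof needs neither an error bound nor a bounded feasible set, and it gives the same best-iterate rate for every method satisfying (2). For arbitrary convex feasible sets, the exponent $1/2$ of [7] is already sharp for He's method on linear problems in $\mathbb R^4$.

Our constants depend on the problem and are not explicit, and we have not decided whether the upper bound holds at $p=11/12$ itself. We also leave open the exact exponent for mappings with a given finite number of derivatives, and for mappings that are monotone only on $\Omega$.
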